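# Weight Correlation Sets the Price of Adversarially Robust Generalization: Sharp Bounds for One-Hidden-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing weight correlation improves adversarial training in experiments, yet existing robust generalization bounds keep a factor of the width even for uncorrelated weights. We determine the role of correlation for one-hidden-layer networks under $\ell_2$ attacks. Unless a few neurons dominate the output, the width factor can be replaced by the number of eigenvalues of the weight correlation matrix that are far from one. Decorrelated networks therefore generalize robustly from as few samples as the standard norm-based bound needs without an adversary. A matching lower bound shows that each outlying eigenvalue can cost that many samples again. Up to logarithms, networks of norm $R$ and correlation level $\rho$ have adversarial Rademacher complexity
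$$RB\,m^{-1/2}+R\sqrt{\rho B\epsilon}\;m^{-1/4},$$
where $m$ is the sample size, $B$ the data radius and $\epsilon\le B$ the attack radius. The level $\rho$ can be measured by the Frobenius norm or by the determinant of the correlation matrix. With two hidden layers, exact decorrelation no longer removes the width factor.

**Index Terms:** Robustness, adversarial training, weight correlation, robust generalization bound, Rademacher complexity.

## I. Introduction

Adversarially trained networks often withstand attacks on their training points and fail against the same attacks on new points. Jin, Yi, Huang, Schewe and Huang [1] propose that second-order statistics of the weights control this gap. Their regularizer S²O penalizes the Frobenius norm of a correlation matrix and improves robust accuracy in a wide range of experiments.

Their supporting bound is PAC-Bayesian, and its correlation matrix belongs to auxiliary Gaussian noise added to the weights. For every trained network the bound is smallest when this noise is independent. It then has the form of the bound of Xiao, Sun and Luo [4], whose sample complexity contains a factor of the width $h$. This leaves a basic question open:

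*With the norms held fixed, does the correlation between the trained weights change the number of samples needed for robust generalization, and by how much?*

We answer it for networks with one hidden layer. Following [2], we measure correlation by the cosines between the weight vectors of the neurons.

As an example, take unit weight vectors, output weights $\pm h^{-1/2}$, and constant data radius, attack radius and margin. Order $h$ samples suffice for standard generalization, while the robust bounds of [1], [4] ask for order $h^2$. Suppose the correlation matrix differs from the identity by a matrix of rank $k$. We prove that, up to logarithms, $h(k+1)$ samples suffice for robust generalization, and that this many can be necessary.

### A. Related work

The spectrally normalized bound of [3] was extended to the robust loss in [4]. Correlated posteriors are studied in [1], [2], [5]. The first Rademacher upper bounds for networks under attack used surrogate losses [6], [7]. For the exact robust loss, the bounds of [8], [9] depend on the width or the input dimension, or need further assumptions. The bound of [10] uses the entrywise $\ell_1$ norm of the weight matrix, which is at least $h$ when the rows are unit vectors.

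Without an adversary, width-free bounds are classical for one hidden layer [11] and are also known for deep networks [12]. Parseval networks [13] use orthogonality to control the Lipschitz constant. Our effect is a separate one, since our hard examples also have spectral norm close to one. Improper learners can learn VC classes robustly with linear sample complexity [14], [15]. Our results concern the generalization gap of the trained network itself.

Our upper bound draws on enumeration over an outlying eigenspace [16], the Shapley–Folkman estimate of duality gaps [17], and pipage rounding [18]. Lagrangian relaxations of attacks appear in [19], and discretized perturbation sets in [9].

Our lower bound stores labels in a matrix of bounded norm, as in [20], [21]. It uses the link between attacks and binary quadratic optimization noted in [22]. Its code is a nested expander code, a device from relaxed local decoding [23]–[25].

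### B. Motivation and contributions

An $\ell_2$ attack moves the pre-activations within an ellipsoid whose shape is the correlation matrix. When this matrix is the identity, the neurons interact only through a shared budget, and one Lagrange multiplier nearly separates them. Each outlying eigenvalue adds one more coupling constraint. We show that the sample complexity is governed by the number of these constraints.

*Sketch for Section III. With high probability, every network satisfies*
$$\text{Robust Test Error}\le\text{Robust Training Margin Error}+\tilde O\big(\sqrt{\kappa}\cdot\text{Standard Bound}\big),$$
*where $\kappa\le h+2$ is computed from the correlation matrix and the output weights. The factor $\sqrt\kappa$ is necessary, and this gives the sharp rate in the abstract.*

*Sketch for Section IV. The correlation term in $\kappa$ is controlled by the Frobenius norm, by the log-determinant, and by a version of the activation statistic used in S²O.*

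## II. Preliminaries

### A. Basic notation

The sample consists of $m\ge2$ i.i.d. pairs $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le B$ and $y\in\{\pm1\}$. Unmarked vector norms are Euclidean. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The letters $c,K$ denote positive universal constants that may change between occurrences.

Fix an attack radius $\epsilon>0$ and put $\bar B=B+\epsilon$. Fix a 1-Lipschitz activation $\phi$ with $\phi(0)=0$. A *network* is a function
$$f(x)=a_0+\sum_{j=1}^h a_j\,\phi(w_j^\top x+b_j),\qquad \|w_j\|=1,\quad |b_j|\le\bar B,\quad |a_0|\le2\bar B\|a\|_1, \tag{1}$$
where $a=(a_1,\dots,a_h)\neq0$. Let $W$ be the matrix with rows $w_j^\top$.

For ReLU these normalizations lose nothing. Rows can be rescaled by homogeneity, and larger hidden biases can be clipped by adjusting $a_0$. A larger $|a_0|$ gives a constant classifier.

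### B. Robust margin loss

Define the robust margin and its loss by
$$RM_f(x,y)=\min_{\|t\|\le\epsilon}y\,f(x+t),\qquad \mathcal L^{adv}_\gamma(f)=\mathbb P\big[RM_f(x,y)\le\gamma\big].$$
Let $\widehat{\mathcal L}^{adv}_\gamma(f)$ be the empirical version.

At fixed depth and up to logarithms, the bound of [4] on $\mathcal L_0^{adv}-\widehat{\mathcal L}_\gamma^{adv}$, and the best case of the bound of [1], is
$$\sqrt{\frac{h\,\bar B^2\,\Phi(f)}{\gamma^2m}},\qquad \Phi(f)=\prod_l\|W_l\|_2^2\sum_l\frac{\|W_l\|_F^2}{\|W_l\|_2^2}, \tag{2}$$
where the $W_l$ are the weight matrices of the layers. For one hidden ReLU layer, Cauchy–Schwarz gives $\|a\|_1^2\le\Phi(f)$ under every scaling of the neurons. The standard bound without an adversary has order $B\|a\|_1/(\gamma\sqrt m)$ [11].

### C. Covering bounds

All covers are in the maximum norm on a finite set. We use two published results.

**Lemma 2.1** ([26, Theorem 10.1]). *Suppose a class $\mathcal G$ of real functions has, on every set of $2m$ points, a cover of size at most $\mathcal N$ and radius less than $\gamma/4$. Then with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*
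$$\mathbb P[g\le0]\le\widehat{\mathbb P}[g\le\gamma]+\sqrt{8\ln(2\mathcal N/\delta)/m}.$$

**Lemma 2.2** ([27, Theorem 4.4]). *Let $\mathcal G$ be a class of $[-1,1]$-valued functions on $N$ points. For $0<s<1/2$ and $0<\alpha<1$, it has a cover of radius $s$ with log-size at most*
$$K\,\mathrm{fat}_{c\alpha s}(\mathcal G)\,\ln(2N/s)\,\ln^\alpha(2N),$$
*where $\mathrm{fat}$ denotes the fat-shattering dimension.*

## III. Weight correlation in the robust generalization bound

We first state the upper bound and show that it is tight. We then derive the sharp rate and examine depth.

### A. Robust generalization bound with the correlation dimension

**Definition 3.1** (Correlation statistics). The *weight correlation matrix* of $f$ is $C=WW^\top$. Its *correlation level* is
$$\rho(f)=\frac{\|a\|_\infty+\|a\|_2\,\Delta}{\|a\|_1},\qquad\text{where }\ \Delta=\|C^{1/2}-I\|_F .$$
For a margin $\gamma>0$, let $k_\gamma(f)$ be the number of eigenvalues $\lambda_i$ of $C$ with
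$$|\sqrt{\lambda_i}-1|>\frac{\gamma}{32\,\epsilon\|a\|_2}.$$
The *correlation dimension* $\kappa_\gamma(f)$ is the smallest of the following numbers:

1. $h+2$;
2. $\big\lceil(64\,\rho(f)\|a\|_1\epsilon/\gamma)^2\big\rceil+2$;
3. $k_\gamma(f)+2$, provided that $32\,\epsilon\|a\|_\infty\sqrt{k_\gamma(f)+2}\le\gamma$.

The proviso ensures that attacking $k_\gamma(f)+2$ neurons alone cannot use up the margin. When all $|a_j|$ are equal, $\rho(f)=1/h+\Delta/\sqrt h$.

**Theorem 3.2** (Upper bound). *Fix $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every network (1), of any width, satisfies*
$$\mathcal L_0^{adv}(f)\le\widehat{\mathcal L}_\gamma^{adv}(f)+K\sqrt{\frac{\kappa_\gamma(f)\,\bar B^2\|a\|_1^2\,\gamma^{-2}\ln^3m+\ln(1/\delta)}{m}} .$$

*Proof.* See Appendix A.

*Remark 1.* Since $\kappa_\gamma(f)\le h+2$, this is never worse than (2), up to logarithms. If $C=I$ and $\epsilon\|a\|_\infty\le\gamma/64$, then $\kappa_\gamma(f)=2$. We then recover the standard bound with $\bar B$ in place of $B$, for the exact robust loss and every attack radius.

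### B. A matching lower bound

**Theorem 3.3** (Lower bound). *There are universal constants $0<c_0\le1/2$ and $K_0\ge4$ with the following property. Let $\phi$ be ReLU, and let*
$$R>0,\qquad 0<\epsilon\le B,\qquad 0<\eta\le c_0,\qquad k\ge32,\qquad h\ge K_0k\ln k,\qquad \gamma=\frac{c_0\,\eta\,\epsilon R}{\sqrt h\,\ln^4k}.$$
*Set all $a_j=R/h$ for $j\ge1$. Then there exist biases as in (1), a correlation matrix $C$ with*
$$\operatorname{rank}(C-I)\le k,\qquad\|C-I\|_2\le\eta,$$
*and a set $\mathcal P$ of points of norm at most $B$, in some dimension, with*
$$|\mathcal P|\ \ge\ c_0\,\frac{khB^2}{\eta^2\epsilon^2}\ =\ \frac{c_0^3}{\ln^8k}\cdot k\cdot\frac{R^2B^2}{\gamma^2},$$
*such that the following holds. For every $\mathcal P'\subseteq\mathcal P$, some $W$ with $WW^\top=C$ gives $RM_f(x,-1)>\gamma$ on $\mathcal P'$ and $RM_f(x,-1)<-\gamma$ on $\mathcal P\setminus\mathcal P'$.*

*Proof.* See Appendix B.

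*Remark 2.* Take the uniform distribution on $\mathcal P$ with label $-1$. For every sample of size at most $|\mathcal P|/2$, one of these networks has
$$\widehat{\mathcal L}^{adv}_\gamma(f)=0,\qquad \mathcal L_0^{adv}(f)\ge\tfrac12 .$$
Here $\Delta\le\eta\sqrt k$, so item 2 of Definition 3.1 gives $\kappa_\gamma(f)\le Kk\ln^8k$ whenever $\eta^2kh\ge1$. Thus the sample complexity in Theorem 3.2 is tight up to logarithms, for every $k$ from a constant to order $h/\ln h$.

*Remark 3.* These networks have the same $a$ and $\|W\|_F$ as a decorrelated network, and $\|W\|_2^2\le1+\eta$. Their value of $\Phi$ is therefore almost the same, although they need $k$ times as many samples, up to logarithms.

### C. The sharp rate and the role of depth

Let $\mathcal F(R,\rho)$ be the class of ReLU networks of all widths with $\|a\|_1\le R$ and $\rho(f)\le\rho$. With independent uniform signs $\xi_i$, define
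$$\mathfrak R_m(R,\rho)=\sup_{d,\ (x_i,y_i)_{i\le m}}\ \mathbb E_\xi\sup_{f\in\mathcal F(R,\rho)}\frac1m\sum_{i=1}^m\xi_i\,RM_f(x_i,y_i).$$

**Theorem 3.4** (Sharp rate). *For $R>0$, $0<\rho\le1$, $0<\epsilon\le B$ and $m\ge2$,*
$$\frac{c\,r_m}{\ln^{9/2}m}\le\mathfrak R_m(R,\rho)\le K\,r_m\ln^{5/2}m,\qquad r_m=\frac{RB}{\sqrt m}+\frac{R\sqrt{\rho B\epsilon}}{m^{1/4}} .$$
*The same holds if $\Delta$ is replaced in the definition of $\rho(f)$ by $\|C-I\|_F$ or by $(-\ln\det C)^{1/2}$.*

*Proof.* See Appendix C.

The attack radius enters this rate only through the product $\rho\epsilon$. Halving the correlation level has the same effect as halving the attack radius.

**Theorem 3.5** (Two hidden layers). *Let $\epsilon=B$ and let $h$ be large enough. There are a margin $\gamma$, a distribution, and a family of ReLU networks with biases and two hidden layers of width at most $4h$, such that:*

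1. *both hidden weight matrices of every network have orthonormal rows;*
2. *all the networks have the same value of $\Phi$, computed from their weight matrices;*
3. *for some $N\ge c\,h^2/\ln h\ge c'\,h\bar B^2\Phi/(\gamma^2\ln^9h)$, with $c,c'>0$ universal, every sample of size at most $N$ admits a network in the family with $\widehat{\mathcal L}_\gamma^{adv}=0$ and $\mathcal L_0^{adv}\ge1/2$.*

*Proof.* See Appendix C.

*Remark 4.* Inactive neurons delete columns of the next weight matrix, and the remaining rows can be correlated. A bound for deeper networks must therefore use more than the correlation within each layer if it is to remove the width factor.

## IV. Estimation and optimization

Theorem 3.2 holds for all networks simultaneously, so it applies to the output of any penalized adversarial training procedure. We now relate $\Delta$ to the kinds of penalty considered in [1].

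### A. Frobenius norm and determinant

**Proposition 4.1.** *We have $\Delta^2\le\|C-I\|_F^2=\|C\|_F^2-h$ and $\Delta^2\le-\ln\det C$. If $\|C-I\|_2\le1/2$, then also $-\ln\det C\le\|C-I\|_F^2$.*

### B. Post-activation statistics

**Proposition 4.2.** *Let $\phi$ be ReLU and $x\sim\mathcal N(0,I)$. Suppose the covariance matrix of $\phi(Wx)$ is invertible, and let $A$ be its inverse normalized to have unit diagonal. Then*
$$\|C-I\|_F\le(\pi-1)\,\|A^{-1}\|_2\,\sqrt{\|A\|_F^2-h}.$$

*Proof.* See Appendix D for both propositions.

*Remark 5.* S²O penalizes $\|A\|_F^2$ for an analogous matrix built from uncentered activations on clean and adversarial data. Proposition 4.2 covers centered, bias-free activations on Gaussian inputs. We make no claim about the data-dependent version.

## V. Conclusion

For one hidden layer and $\ell_2$ attacks, the weight correlation matrix governs the factor by which robust generalization is harder than standard generalization. The factor ranges from a constant to nearly the width, and the resulting rate is sharp up to logarithms.

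The lower bounds concern the worst correlation matrix with given statistics. They limit bounds that hold for all networks, and do not apply to every learning algorithm. Since $\Delta^2\ge h-d$, strong decorrelation requires a width not much larger than the input dimension. We do not know whether the conditions involving $\|a\|_\infty$ can be removed.

## Appendix A: Proof for Theorem 3.2

The theorem follows from an entropy bound.

**Lemma A.1.** *Let $\kappa\ge2$ be an integer and let $0<\gamma\le R\bar B$. On any $m$ labeled points, the robust margins of the networks with $\|a\|_1\le R$ and $\kappa_\gamma(f)\le\kappa$ have a cover of radius less than $\gamma/4$ and log-size at most*
$$K\kappa\,(R\bar B/\gamma)^2\,\ln^3(2m\kappa R\bar B/\gamma).$$

*Proof.* Rescale inputs and outputs, and replace $\phi$ by $\phi(\bar B\,\cdot)/\bar B$, so that $R=\bar B=1$. This leaves the correlation dimension unchanged.

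Put $F_f(x)=\max_{\|t\|\le\epsilon}f(x+t)$. The class is closed under negation and $RM_f(x,y)=-F_{-yf}(x)$. It therefore suffices to cover the functions $F_f$, once for each label. We may also fix $k=k_\gamma(f)$, which takes at most $\kappa$ values by (3) below.

Set
$$\zeta=\gamma/32,\qquad n=\lceil\zeta^{-2}\rceil,\qquad\tau=\epsilon/\sqrt\kappa .$$
Order the neurons by decreasing $|a_j|$, with $a_j=0$ for $j>h$. Each of the three items in Definition 3.1 implies
$$\kappa\ge k+2,\qquad \tau\cdot\min\big\{(k+2)|a_\kappa|,\ \ 2|a_\kappa|+2\Delta\|a\|_2\big\}\le\zeta. \tag{3}$$
For item 2 this uses $k\le(\epsilon\|a\|_2\Delta/\zeta)^2$.

**Step 1: Removing the small eigenvalues.** The images of the $\epsilon$-balls under $W$ and under $C^{1/2}$ coincide. With $z_j=w_j^\top x+b_j$, this gives
$$F_f(x)=\max_{t\in\mathbb R^h,\ \|t\|\le\epsilon}\Big[a_0+\sum_ja_j\,\phi\big(z_j+(C^{1/2}t)_j\big)\Big].$$

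Let the columns of $V\in\mathbb R^{h\times k}$ be orthonormal eigenvectors for the eigenvalues counted by $k_\gamma(f)$. Put $U=(C^{1/2}-I)V$, and write $u_j^\top,v_j^\top$ for the rows of $U,V$. The rows of $C^{1/2}$ are unit vectors, so
$$\|u_j\|\le2,\qquad\|v_j\|\le1,\qquad\sum_j\|Uv_j\|^2\le\Delta^2,\qquad\|C^{1/2}-I-UV^\top\|_2\le\frac{\zeta}{\epsilon\|a\|_2}.$$
Pad $a,b,W,U,V$ with zero entries and rows, if needed, so that there are more than $n$ coordinates.

For $\theta\in\mathbb R^k$ define
$$g(t,\theta)=a_0+\sum_{j\le n}a_j\,\phi(z_j+t_j+u_j^\top\theta)+\sum_{j>n}a_j\,\phi(z_j+u_j^\top\theta),$$
and let $\tilde F(x)=\max_{\|t\|\le\epsilon}g(t,V^\top t)$. Since $\sum_{j>n}a_j^2\le1/n\le\zeta^2$, two applications of Cauchy–Schwarz give
$$|F_f(x)-\tilde F(x)|\le2\zeta. \tag{4}$$

We also have
$$|g(t,\theta)-g(t',\theta')|\le\sum_{j\le n}|a_j||t_j-t_j'|+\min\big\{2\|\theta-\theta'\|,\ \|a\|_2\|U(\theta-\theta')\|\big\}. \tag{5}$$
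Thus $t\mapsto g(t,V^\top t)$ is 3-Lipschitz. Projecting onto the $\epsilon$-ball shows that, for every $t$,
$$g(t,V^\top t)\le\tilde F(x)+\tfrac2\epsilon\,(\|t\|^2-\epsilon^2)_+ . \tag{6}$$

**Step 2: A low-dimensional game for the attack.** A *declaration* is a triple $\omega=(\theta,J,(o_j)_{j\in J})$ with
$$\|\theta\|\le\epsilon,\qquad[\min(\kappa,n)]\subseteq J\subseteq[n],\qquad|J|\le2\kappa,\qquad|o_j|\le\epsilon .$$
Put $I_j=\{o_j\}$ for $j\in J$ and $I_j=[-\tau,\tau]$ for $j\in[n]\setminus J$. Let $\mathcal I_\omega$ be the set of $t$ with $t_j\in I_j$ for $j\le n$ and $\|t_{>n}\|\le\epsilon$.

A *multiplier* is a pair $\pi=(\mu,\lambda)$ with $\mu\in\mathbb R^k$, $\|\mu\|\le2$ and $0\le\lambda\le2$. Define
$$\Lambda_f(x,\omega,\pi)=\max_{t\in\mathcal I_\omega}\Big[g(t,\theta)+\mu^\top(\theta-V^\top t)+\tfrac\lambda\epsilon(\epsilon^2-\|t\|^2)\Big].$$
We claim that
$$\tilde F(x)\le\max_\omega\min_\pi\Lambda_f(x,\omega,\pi)\le\tilde F(x)+\zeta. \tag{7}$$

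For the first inequality, let $t$ attain $\tilde F(x)$. At most $\kappa$ of its coordinates exceed $\tau$ in absolute value. Let $J$ consist of those that lie in $[n]$, together with $[\min(\kappa,n)]$. Declare $o_j=t_j$ and $\theta=V^\top t$. Then $\Lambda_f\ge\tilde F(x)$ for every multiplier.

For the second inequality, fix $\omega$. Apply the minimax theorem on the convex hull of the compact set
$$\{(g(t,\theta),V^\top t,\|t\|^2):t\in\mathcal I_\omega\}.$$
It yields a finitely supported random vector $t\in\mathcal I_\omega$ with
$$\min_\pi\Lambda_f=\mathbb E\,g(t,\theta)-2\|\theta-V^\top\mathbb Et\|-\tfrac2\epsilon(\mathbb E\|t\|^2-\epsilon^2)_+ .$$
Replace $t_{>n}$ by its mean, which does not decrease the right side. Put $\theta^*=V^\top\mathbb Et$. By (5),
$$\min_\pi\Lambda_f\le\mathbb E\,g(t,\theta^*)-\tfrac2\epsilon(\mathbb E\|t\|^2-\epsilon^2)_+ . \tag{8}$$

Hold $\theta^*$ fixed. The quantities $\mathbb Eg(t,\theta^*)$, $\mathbb E\|t\|^2$ and $V^\top\mathbb Et$ are affine in the marginal laws of $t_1,\dots,t_n$. Call a coordinate *random* if its law has at least two atoms. Such a coordinate lies outside $J$, so $|a_j|\le|a_\kappa|$ and $|t_j|\le\tau$. In each random coordinate we can shift mass between two atoms in either direction. We use these shifts to obtain a new random vector $t'$, in one of two ways.

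*First rounding.* While more than $k+2$ coordinates are random, some nonzero combination of shifts preserves all $k+2$ scalar quantities above. Follow it until an atom disappears. The process ends with at most $k+2$ random coordinates and $V^\top\mathbb Et'=\theta^*$.

*Second rounding.* Preserve only $\mathbb Eg(t,\theta^*)$ and $\mathbb E\|t\|^2$, and track
$$\Psi(t')=\|U(V^\top\mathbb Et'-\theta^*)\|^2+3\sum_j\|Uv_j\|^2\operatorname{Var}(t_j').$$
Initially $\Psi\le3\Delta^2\tau^2$. While at least three coordinates are random, some nonzero combination of shifts in three of them preserves both quantities. Suppose it changes their means at rates $\alpha_j$. Along this line $\Psi$ is a quadratic whose second-order coefficient is
$$\Big\|\sum_j\alpha_jUv_j\Big\|^2-3\sum_j\alpha_j^2\|Uv_j\|^2\le0 .$$
Hence $\Psi$ is no larger at one end of the feasible segment, and there an atom disappears. The process ends with at most two random coordinates and $\|U(V^\top\mathbb Et'-\theta^*)\|\le\sqrt3\,\Delta\tau$.

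Use the rounding that corresponds to the smaller term in (3), and put $\bar t=\mathbb Et'$. Each random coordinate has $\mathbb E|t_j'-\bar t_j|\le\tau$. Therefore (5) and (3) give
$$\mathbb Eg(t,\theta^*)=\mathbb Eg(t',\theta^*)\le g(\bar t,V^\top\bar t)+\zeta .$$
Also $\|\bar t\|^2\le\mathbb E\|t'\|^2=\mathbb E\|t\|^2$. Combining these with (6) and (8) proves (7).

**Step 3: Discretizing the game.** There are at most $(n+1)^{2\kappa}$ choices of $J$. For each of them, $(\theta,o,\mu,\lambda)$ has at most $4\kappa$ coordinates, all in $[-2,2]$. Since $\|t\|^2\le(n+1)\epsilon^2$ on $\mathcal I_\omega$, the function $\Lambda_f$ is $Kn$-Lipschitz in these coordinates.

We can thus restrict $\omega$ and $\pi$ to finite sets $\Omega_0$ and $\Pi_0$, independent of $f$ and $x$, while changing the value of the game by at most $\zeta$. The number $N$ of triples $(x_i,\omega,\pi)$ then satisfies
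$$\ln N\le\ln m+K\kappa\ln(1/\zeta). \tag{9}$$

**Step 4: Covering the Lagrangians.** The maximum defining $\Lambda_f$ separates:
$$\Lambda_f=\Lambda_0(\omega,\pi)+\sum_{j\le n}\psi_{j,\omega,\pi}(w_j^\top x)+\sum_{j>n}a_j\,\phi(w_j^\top x+b_j+u_j^\top\theta).$$
Here
$$\psi_{j,\omega,\pi}(z)=\max_{s\in I_j}\big[a_j\,\phi(z+b_j+s+u_j^\top\theta)-s\,v_j^\top\mu-\lambda s^2/\epsilon\big]$$
is $|a_j|$-Lipschitz. Because $V^\top V=I$,
$$\Lambda_0=a_0+\mu^\top\theta+\lambda\epsilon+\max_{0\le s\le\epsilon}\Big[s\Big(\|\mu\|^2-\sum_{j\le n}(v_j^\top\mu)^2\Big)^{1/2}-\lambda s^2/\epsilon\Big].$$

The functions $\Lambda_0$ and $\psi_j$ depend on $f$ only through its *head*
$$\big(a_0,(a_j,b_j,u_j,v_j)_{j\le n}\big)\in[-2,2]^{1+n(2k+2)} .$$
If two heads differ entrywise by at most $s\le1$, the resulting values of $\Lambda_0+\sum_j\psi_j(w_j^\top x)$ differ by at most $Kn\kappa\sqrt s$. So, at an error of $\zeta$, we may replace each head by one of $\exp(Kn\kappa\ln(\kappa/\zeta))$ representatives. We choose these among the heads that occur in the class.

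Fix a representative and subtract the fixed function $\Lambda_0+\sum_j\psi_j(0)$. What remains lies in the class $\mathcal G$ of functions
$$(x,\omega,\pi)\mapsto\sum_{j\le n}\big[\psi_{j,\omega,\pi}(w_j^\top x)-\psi_{j,\omega,\pi}(0)\big]+\sum_{j>n}a_j\,\phi(w_j^\top x+b_j+u_j^\top\theta).$$
Here all $\|w_j\|\le1$, and the second sum ranges over $\sum_{j>n}|a_j|\le1$, $|b_j|\le1$ and $\|u_j\|\le2$. These functions are bounded by 5.

On any $M$ triples, the contraction inequality, with a different Lipschitz map at each triple, bounds the unnormalized Rademacher average of the first sum by $\sum_{j\le n}|a_j|\sqrt M\le\sqrt M$. Convexity and contraction bound that of the second sum by $2(1+1+2)\sqrt M$. Hence $\mathrm{fat}_s(\mathcal G)\le K/s^2$ for all $s>0$.

Apply Lemma 2.2 to $\mathcal G/5$ with $\alpha=1/\ln\ln(16N)$. By (9), $\mathcal G$ has a cover of radius $\zeta$ on the $N$ triples with log-size at most
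$$K\zeta^{-2}(\ln\ln16N)^2\ln(N/\zeta)\le K\kappa\zeta^{-2}\ln^3(m\kappa/\zeta).$$
This also dominates the logarithm of the number of representatives.

Taking $\max_\omega\min_\pi$ does not increase distances in the maximum norm. The errors from (4), (7), Step 3, the heads and the last cover add up to $6\zeta<\gamma/4$. ∎

*Proof for Theorem 3.2.* Apply Lemmas A.1 and 2.1 for every $R_i=2^i\gamma/\bar B$ with $i\ge0$ and every $\kappa\ge2$, using failure probability $\delta\,2^{-i-1}\kappa^{-2}$. These probabilities sum to at most $\delta$.

Now fix $f$. If $\bar B\|a\|_1<\gamma/4$, then $|f|<\gamma$ on the ball of radius $\bar B$. In that case $\widehat{\mathcal L}_\gamma^{adv}(f)=1$ and the claim is trivial. It is also trivial if $\kappa_\gamma(f)\bar B^2\|a\|_1^2/\gamma^2>m$.

Otherwise take $\kappa=\kappa_\gamma(f)$ and the least $R_i\ge\|a\|_1$. Then $R_i\le4\|a\|_1$, and both $i$ and $\ln\kappa$ are $O(\ln m)$. The bound follows. ∎

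## Appendix B: Proof for Theorem 3.3

We build a quadratic program whose optimal value reveals any chosen bit of a stored string. We then realize this program as an attack. Notation in this appendix is local.

**Lemma B.1.** *Let $n=2^T$ with $T\ge1$. There exist:*

- *an index set $\mathcal V$ with $|\mathcal V|\le16n$, and positive integer weights $\omega_v$ with sum $\Omega\le8n(T+1)$;*
- *a symmetric matrix $Q$ with zero diagonal and $\sum_{v'}|Q_{vv'}|\le\omega_v$;*
- *vectors $p^\sigma$ for $\sigma\in\{0,1\}^{n/2}$ and $q^l$ for $l\in[n/2]$, with $|p_v^\sigma|,|q_v^l|\le\omega_v$;*
- *numbers $\tau_0,\tau_1$,*

*such that $P_{\sigma,l}(y)=y^\top Qy+(p^\sigma+q^l)^\top y$ has the following properties.*

1. *If $\sigma_l=1$, some $y\in\{\pm1\}^{\mathcal V}$ has $P_{\sigma,l}(y)=\tau_1$ and $y^\top Qy=\tau_0$.*
2. *If $\sigma_l=0$, then $P_{\sigma,l}\le\tau_1-c\,\Omega/T^4$ on $[-1,1]^{\mathcal V}$.*

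*Proof.* Let $L$ be the power of two in $[10(T+1),20(T+1))$. Put $\alpha=1/(1200L^2)$, and $n_t=n/2^t$ for $0\le t\le T$.

**Step 1: Parity checks.** For each $t$ with $\alpha n_t\ge1$, draw five independent uniform partitions of $[n_t]$ into groups of size $L$. Call these groups the checks of level $t$. The other levels have no checks.

Fix a set $S$ of size $1\le s\le\alpha n_t$, and place its elements one at a time in each partition. Given the past, each placement joins an earlier element of $S$ with probability at most $2sL/n_t$. If fewer than $2s$ of the $5s$ placements do so, then at least $s$ checks meet $S$ exactly once. The probability that this fails for some $S$ is at most
$$\sum_{1\le s\le\alpha n_t}\Big(\frac{en_t}s\Big)^s2^{5s}\Big(\frac{2sL}{n_t}\Big)^{2s}\le\sum_{s\ge1}(128eL^2\alpha)^s<1 .$$
We can therefore fix the checks so that, at every level,
$$\text{each }S\subseteq[n_t]\text{ with }|S|\le\alpha n_t\text{ meets at least }|S|\text{ checks exactly once.} \tag{10}$$

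Consider the words in $\mathbb F_2^n$ in which, for every $t$, every dyadic block of length $n_t$ has even parity on all checks of level $t$. There are at most $5n(T+1)/L\le n/2$ conditions, so these words form a linear code of dimension at least $n/2$. Choose $n/2$ positions on which the code takes all values. Let $z^\sigma$ be a codeword equal to $\sigma$ on these positions.

Given $l$, let $z^{\sigma,t}$ be the dyadic block of length $n_t$ that contains the $l$-th chosen position. Then $z^{\sigma,T}=\sigma_l$. Let $e_t(l)\in\{0,1\}$ indicate which half of $z^{\sigma,t-1}$ is $z^{\sigma,t}$.

**Step 2: A system of equations.** All variables are bits. Level $t$ has a word $u^t\in\{0,1\}^{n_t}$, slack bits, and the following equations over the integers:
$$\sum_{i\in\Gamma}u_i^t-2\sum_{j=1}^{L/2}s_{t,\Gamma,j}=0\qquad\text{for each check }\Gamma\text{ of level }t,$$
$$u_i^t-u_{i+en_t}^{t-1}-s_{t,i,e}^++s_{t,i,e}^-=0\qquad\text{for }t\ge1,\ i\in[n_t],\ e\in\{0,1\}.$$
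The equations do not depend on $(\sigma,l)$. That pair enters through *pins*, each of which prescribes a single bit:
$$u^0=z^\sigma,\qquad s^\pm_{t,i,e_t(l)}=0\ \text{ for all }t\ge1\text{ and }i,\qquad u^T=1 .$$

Give weight $2^t$ to every variable, equation and pin of level $t$. Level $t$ has at most $8n_t$ variables, which gives the bounds on $|\mathcal V|$ and $\Omega$. The *cost* of an assignment is the weighted sum of the squared left sides plus the total weight of the violated pins.

If $\sigma_l=1$, taking $u^t=z^{\sigma,t}$ with suitable slack bits gives cost zero.

Suppose $\sigma_l=0$ and some assignment has cost less than $\alpha n/3$. Let $d_t$ be the Hamming distance from $u^t$ to $z^{\sigma,t}$. We show by induction that $2^td_t<\alpha n/3$. For $t=0$ this follows from the pins.

For $t\ge1$, each $i$ with $u_i^t\ne u^{t-1}_{i+e_t(l)n_t}$ violates its own equation or pin, of weight $2^t$. Hence
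$$2^td_t\le2\cdot2^{t-1}d_{t-1}+\text{cost}<\alpha n .$$
So $d_t<\alpha n_t$, and by (10) the word $u^t$ has odd parity on at least $d_t$ checks. Each of these costs at least $2^t$, so $2^td_t\le\text{cost}<\alpha n/3$.

At $t=T$ we get $d_T=0$. Thus $u^T=0$, which violates a pin of weight $n$, a contradiction. Every assignment therefore costs at least $\alpha n/3$.

**Step 3: The quadratic program.** Write each bit as $(1+y_v)/2$ and use $y_v^2=1$. Then
$$-\text{cost}=y^\top Qy+(p^\sigma+q^l)^\top y-\tau_1,$$
where $Q$ is symmetric with zero diagonal and depends only on the equations. The vector $p^\sigma$ collects the pins on $u^0$, and $q^l$ collects all other linear terms. The constant $\tau_1$ does not depend on $(\sigma,l)$, because the total weight of the pins does not.

Let $A_e$ be the coefficient vector of equation $e$, and $\omega_e$ its weight. On $\{\pm1\}^{\mathcal V}$, the form $y^\top Qy$ equals $-\frac14\sum_e\omega_e(A_e^\top y)^2$ plus a constant. Every solution of the equations has $A_e^\top y=-A_e^\top\mathbf 1$. So $y^\top Qy$ takes a single value $\tau_0$ on all solutions.

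Each variable $v$ occurs in at most eight equations. Each of these has weight at most $2\omega_v$ and $\|A_e\|_1\le2L$. Dividing everything by $KL$ therefore gives the required coefficient bounds. The gap becomes $\alpha n/(3KL)\ge c\,\Omega/T^4$. Finally, $P_{\sigma,l}$ is multilinear, so its maximum over $[-1,1]^{\mathcal V}$ is attained at a vertex. ∎

*Proof for Theorem 3.3.* Apply Lemma B.1 with the largest power of two $n\le k/16$. For large $K_0$ we have $r=\lfloor h/(4\Omega)\rfloor\ge1$.

We use $h_0=4r\Omega\ge h/2$ of the neurons. Each remaining neuron gets its own new input coordinate and the bias $-\bar B$. It is then always inactive and only adds an identity block to $C$, so we omit these neurons below.

**Step 1: The correlation matrix.** Give each $v\in\mathcal V$ two blocks of neurons, $(v,+)$ and $(v,-)$, each of size $2r\omega_v$. Define $Y\in\mathbb R^{\mathcal V\times h_0}$ by $Y_{vj}=\pm1/(r\omega_v)$ for $j$ in block $(v,\pm)$, and $Y_{vj}=0$ otherwise. Put
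$$E=\tfrac{\eta r}4Y^\top QY,\qquad C=I+E,\qquad\tilde p^\sigma=\tfrac{\eta r}4Y^\top p^\sigma,\qquad\tilde q^l=\tfrac{\eta r}4Y^\top q^l .$$
The matrix $E$ has zero diagonal, rank at most $16n\le k$, and absolute row sums at most $\eta$. So $C$ has the stated properties. The entries of $\tilde p^\sigma$ and $\tilde q^l$ are at most $\eta/4$ in absolute value.

Set
$$\nu=\sqrt{h_0/4+\eta r\tau_0/4},\qquad\beta=\epsilon/(2\nu).$$
Since $|\tau_0|\le\Omega$, we have $h_0/8\le\nu^2\le h_0/2$, and so $\epsilon/\sqrt{2h}\le\beta\le2\epsilon/\sqrt h$. Give each neuron the bias $b_j=-\beta(1+2\eta)$, which satisfies (1).

**Step 2: Storing the labels.** For an integer $D$ chosen below, define
$$x_{i,l}=\big(\tfrac B2e_i,\ 2\beta\tilde q^l,\ 0\big)\in\mathbb R^D\times\mathbb R^{h_0}\times\mathbb R^{h_0},\qquad i\in[D],\ l\in[n/2],$$
where $e_i$ is a standard basis vector. These points have norm at most $B/2+\eta\epsilon\le B$, and they form $\mathcal P$.

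Take arbitrary strings $\sigma^1,\dots,\sigma^D\in\{0,1\}^{n/2}$. Pair up the neurons within each block. For each $i$, draw $\xi^i\in\{\pm1\}^{h_0}$ with opposite signs on each pair, uniformly and independently over pairs and over $i$. Let $M\in\mathbb R^{h_0\times D}$ have $i$-th column
$$\beta\,\xi^i\odot(\tilde p^{\sigma^i}+2\eta\mathbf 1),$$
where $\odot$ is the entrywise product.

Paired rows of $M$ are negatives of each other. Keeping one row per pair leaves independent centered entries bounded by $6\eta\epsilon/\sqrt h$. By the norm bound for such matrices [28, Theorem 4.4.5], we can fix the signs so that
$$\|M\|_2\le K_1\eta\epsilon\big(1+\sqrt{D/h}\big)$$
for a universal $K_1\ge1$. Require $c_0\le1/(8K_1)$ and take any
$$D\le D_{\max}=\big\lfloor hB^2/(8K_1\eta\epsilon)^2\big\rfloor .$$
Note that $D_{\max}\ge h$. Now $\|M\|_2\le B/4$. Since $C\succeq I/2$, the matrix
$$W=\Big[\ \tfrac2BM\ \ \Big|\ \ \tfrac12I\ \ \Big|\ \ \big(C-\tfrac4{B^2}MM^\top-\tfrac14I\big)^{1/2}\ \Big]$$
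is well defined, and $WW^\top=C$. The vector of pre-activations at $x_{i,l}$ is
$$z=\beta\big[\xi^i\odot(\tilde p^{\sigma^i}+2\eta\mathbf 1)+\tilde q^l-(1+2\eta)\mathbf 1\big].$$

**Step 3: The value of the attack.** Since $\phi(u)=\max_{s\in\{0,1\}}su$,
$$H_{i,l}:=\max_{\|t\|\le\epsilon}\sum_j\phi(z_j+w_j^\top t)=\max_{s\in\{0,1\}^{h_0}}\big[s^\top z+\epsilon\sqrt{s^\top Cs}\,\big].$$
We have $\epsilon\sqrt u\le\beta u+\epsilon\nu/2$, with equality at $u=\nu^2$. Therefore
$$s^\top z+\epsilon\sqrt{s^\top Cs}\le\frac{\epsilon\nu}2+\beta\,G(s),\qquad G(s)=s^\top(z/\beta+\mathbf 1)+s^\top Es. \tag{11}$$

Call neuron $j$ *live* if $\xi^i_j=1$. If $j$ is not live, then $z_j/\beta+1\le-7\eta/2$, while changing $s_j$ changes $s^\top Es$ by at most $2\eta$. So $G$ is maximized by a vector $s$ supported on live neurons. Each block of $v$ has exactly $r\omega_v$ live neurons. For such $s$ it follows that
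$$Ys\in[-1,1]^{\mathcal V},\qquad G(s)=\tfrac{\eta r}4P_{\sigma^i,l}(Ys).$$

Put $H^*=\epsilon\nu/2+\beta\eta r\tau_1/4$. If $\sigma^i_l=0$, Lemma B.1 and (11) give
$$H_{i,l}\le H^*-g,\qquad g=\frac{\beta\eta r}4\cdot\frac{c\,\Omega}{T^4}\ge\frac{c'\eta\epsilon\sqrt h}{\ln^4k},$$
with $c'>0$ universal.

If $\sigma^i_l=1$, take $y$ from Lemma B.1, and let $s$ indicate the live neurons of the blocks $(v,y_v)$. Then $Ys=y$, $\|s\|^2=h_0/4$ and $s^\top Cs=\nu^2$. So (11) is an equality, and $H_{i,l}\ge H^*$.

Set $a_0=-(R/h)(H^*-g/2)$. Since $H_{i,l}\ge0$ always, we have $g\le H^*$. Since $|\tau_1|\le3\Omega$, we have $H^*\le\epsilon\sqrt h$. So $a_0$ satisfies (1).

The robust margin of $(x_{i,l},-1)$ is at least $Rg/(2h)$ when $\sigma_l^i=0$, and at most $-Rg/(2h)$ when $\sigma_l^i=1$. For small $c_0$ we have $Rg/(2h)>\gamma$. The strings were arbitrary, so the points are distinct and every subset is realized. Finally, $D=D_{\max}$ gives $|\mathcal P|=Dn/2\ge c_0khB^2/(\eta\epsilon)^2$ for small $c_0$. ∎

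## Appendix C: Proof for Theorems 3.4 and 3.5

*Proof for Theorem 3.4.* **Upper bound.** The robust margins in the class are bounded by $4R\bar B$, and $\bar B\le2B$. Every network in the class has $\kappa_\gamma(f)\le3+(64\rho R\epsilon/\gamma)^2$.

For $RB/\sqrt m\le\gamma\le R\bar B$, Lemma A.1 therefore bounds the square root of the entropy at scale $\gamma$ by
$$K\ln^{3/2}m\,\Big(\frac{RB}\gamma+\frac{\rho R^2B\epsilon}{\gamma^2}\Big).$$
By monotonicity this extends to $\gamma\le8R\bar B$. Dudley's entropy integral, truncated at $r_m$, gives
$$\mathfrak R_m\le Kr_m+\frac{K\ln^{3/2}m}{\sqrt m}\Big(RB\ln m+\frac{\rho R^2B\epsilon}{r_m}\Big)\le Kr_m\ln^{5/2}m .$$
By Proposition 4.1, either replacement for $\Delta$ only shrinks the class.

**Lower bound.** Suppose first that $\rho\epsilon\sqrt m<B$, so that $r_m\le2RB/\sqrt m$. Take a network with orthonormal rows, $h\ge1/\rho$ and $a_j=R/h$. Use $m$ copies of one labeled point. Varying $a_0$ alone gives $\mathfrak R_m\ge cRB/\sqrt m$.

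Now suppose $\rho\epsilon\sqrt m\ge B$. Apply Theorem 3.3 with
$$\eta=c_0,\qquad k=\lceil\rho\epsilon\sqrt m/B\rceil+32,\qquad h=\lceil K_0k\ln k/\rho^2\rceil .$$
By Proposition 4.1, all three versions of $\Delta$ are at most $\sqrt k$. Hence $\rho(f)\le(1+\sqrt k)/\sqrt h\le\rho$. Also $|\mathcal P|\ge k^2B^2/(\rho\epsilon)^2\ge m$. Every sign pattern on $m$ points is therefore realized with margin $\gamma$, and
$$\mathfrak R_m\ge\gamma\ge\frac{c\,\rho\,\epsilon R}{\sqrt k\,\ln^{9/2}k}\ge\frac{c\,r_m}{\ln^{9/2}m}.\qquad∎$$

*Proof for Theorem 3.5.* Use the construction of Appendix B with $\eta=c_0$, $k=\lfloor h/(K_0\ln h)\rfloor$ and $D=h$. It has at least $ch^2/\ln h$ points and margin $\gamma\ge cBR/(\sqrt h\ln^4h)$. Its input dimension is at most $3h$, and we pad it to exactly $3h$.

Append $h$ further input coordinates. Let the first hidden layer be $W_1=I_{4h}$, with bias $\bar B$ on the first $3h$ neurons and $-\bar B$ on the others. On the ball of radius $\bar B$, this layer maps $(x,x')$ to $(x+\bar B\mathbf 1,0)$. Let the second hidden layer be
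$$W_2=\big[\ W/2\ \ \big|\ \ (I-C/4)^{1/2}\ \big],$$
with bias $(b-\bar BW\mathbf 1)/2$. Then $W_2W_2^\top=I$.

With output weights $2a$ and output bias $a_0$, the new network computes $f(x)$ on this ball. Its robust margins at the points $(x,0)$ are therefore those of $f$. Moreover,
$$\Phi=\frac{4R^2}{h}\,(5h+1)\le24R^2,$$
so $h\bar B^2\Phi/\gamma^2\le Kh^2\ln^8h$. The claim follows with the distribution of Remark 2 and $N=|\mathcal P|/2$. ∎

## Appendix D: Proof for propositions

*Proof for Proposition 4.1.* For $\lambda\ge0$ we have $|\sqrt\lambda-1|\le|\lambda-1|$. Summing the squares over the eigenvalues gives the first inequality, and the identity follows from $\operatorname{tr}C=h$.

The second inequality is trivial if $C$ is singular. Otherwise $\operatorname{tr}C=h$ gives $-\ln\det C=\sum_i(\lambda_i-1-\ln\lambda_i)$, and
$$\lambda-1-\ln\lambda-(\sqrt\lambda-1)^2=2(\sqrt\lambda-1-\ln\sqrt\lambda)\ge0 .$$
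The last claim follows from $\lambda-1-\ln\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$. ∎

*Proof for Proposition 4.2.* Let $\Sigma$ be the correlation matrix of $\phi(Wx)$. The arc-cosine formula [29] gives $\Sigma_{ij}=\chi(C_{ij})$, where
$$\chi(s)=\frac{\sqrt{1-s^2}+s(\pi-\arccos s)-1}{\pi-1}.$$
This function is convex, with $\chi(0)=0$ and $\chi(-1)=-1/(\pi-1)$. Hence $\chi(s)/s\ge1/(\pi-1)$ for $s\neq0$, and $|C_{ij}|\le(\pi-1)|\Sigma_{ij}|$.

Next,
$$(A^{-1})_{ij}=\Sigma_{ij}\sqrt{(\Sigma^{-1})_{ii}(\Sigma^{-1})_{jj}},\qquad(\Sigma^{-1})_{ii}\ge1/\Sigma_{ii}=1 .$$
Therefore $\|\Sigma-I\|_F\le\|A^{-1}-I\|_F\le\|A^{-1}\|_2\|A-I\|_F$. Since $A$ has unit diagonal, $\|A-I\|_F^2=\|A\|_F^2-h$. ∎
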